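# Slow decisions based on symmetric, memoryless evidence forget biases no faster than a universal power law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last of $N$ independent drift-diffusion agents is known to forget its initial bias as $N\to\infty$. We ask how quickly this can happen. We consider ideal observers in continuous time whose evidence is symmetric and has stationary, independent increments, and whose biases have a bounded density. With two alternatives and log-odds thresholds $\pm\theta$, the influence of bias on the last decider's final belief is at least a constant times $N^{-3\pi^2/(\pi^2+\theta^2)}$. Drift-diffusion attains this exponent, and every such evidence stream with jumps does strictly worse. With $k\ge3$ alternatives, sign-symmetric evidence, and any bounded decision region that treats the alternatives alike, the exponent is below $4/(k-1)$. The constant $4$ is best possible as $k\to\infty$. The bounds hold for the choice alone if the region is convex and the jumps have finite rate and satisfy a monotonicity condition. They rest on inequalities of Payne–Pólya–Weinberger type, which we prove for all symmetric Lévy processes by optimal transport.

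---

An agent who accumulates evidence up to a threshold is influenced both by what it observes and by where it starts [6]. Linn, Lawley, Karamched, Kilpatrick, and Josić [16] showed that decision order separates these influences in a large group. The first agent to decide follows its bias. The last behaves as though it had started from the quasi-stationary distribution, whatever its bias was.

The second statement is a limit without a rate, and it concerns evidence that arrives in infinitesimal pieces. Evidence can also arrive as discrete cues [8], which move a belief a long way at once and might erase its starting point sooner. With several alternatives, one could also try to speed up forgetting by shaping the decision boundaries. Earlier work describes slowest passage times [14] and gives conditions for exponential convergence to quasi-stationarity [9, 13]. Those results guarantee that forgetting occurs, but do not limit how fast a well-designed model could forget.

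We prove such a limit for symmetric evidence with stationary, independent increments. For two alternatives we find the best possible exponent, and show that only drift-diffusion attains it. For more alternatives we determine the best exponent within a factor of $4/3$, and this factor tends to one as the number of alternatives grows.

***Model description.*** We begin with two hypotheses, $H^+$ and $H^-$, of which $H^+$ is true. Each of $N$ independent agents tracks its log posterior odds, or belief, $X(t)$. It decides at the first time $\tau$ at which $X$ leaves $\Omega=(-\theta,\theta)$. The sign of $X(\tau)$ is its choice and $|X(\tau)|$ is its confidence. Initial biases $X(0)$ are drawn independently from a bounded density on $\Omega$.

We assume that $X$ is a nonconstant Lévy process, and that exchanging the hypotheses reverses the sign of its increments in law. Let $\mathbb P$ be its law under the true hypothesis, and let $\mathbb P^0$ be the normalized geometric mean of its laws under the two hypotheses. On observations up to time $t$,

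$$
\frac{d\mathbb P}{d\mathbb P^0}=\exp\big(v\cdot(X(t)-X(0))-\kappa t\big), \tag{1}
$$

where $v=1/2$ and $\kappa>0$ is a normalizing constant. Under $\mathbb P^0$ the belief is a symmetric Lévy process, with $\mathbb E^0e^{i\xi\cdot(X(t)-X(0))}=e^{-t\psi(\xi)}$ and

$$
\psi(\xi)=D|\xi|^2+\int(1-\cos\xi\cdot z)\,\nu(dz). \tag{2}
$$

Here $D\ge0$ measures continuous evidence, and the symmetric measure $\nu$ describes discrete cues. The drift-diffusion model is the case $\nu=0$. A drift-diffusion model with general drift $\mu>0$ reduces to this case after rescaling, with $\theta$ replaced by $\mu\theta/D$.

Let $Q_{N,x}$ be the distribution of the last decider's final belief, given that its initial bias was $x$. We measure the influence of bias by

$$
B_N=\sup_{x,y\in\Omega}\ \sup_A\,|Q_{N,x}(A)-Q_{N,y}(A)|. \tag{3}
$$

We write $C_N\le B_N$ for the same quantity when only the choice is recorded. For binary drift-diffusion the two coincide, and equal the vertical range of the curves in Fig. 3B of [16].

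***Drift-diffusion agents forget fastest.*** In the Supplemental Material (SM) we prove that, for every model above, there is $c>0$ such that

$$
B_N\ge c\,N^{-\alpha}\quad\text{for all }N\ge2,\qquad \alpha=\frac{3\pi^2}{\pi^2+\theta^2}. \tag{4}
$$

The prefactor depends on the model, but the exponent depends only on the threshold. If $\nu=0$, then $B_N$ is also bounded above by a multiple of $N^{-\alpha}$. If $\nu\ne0$, then Eq. (4) holds with a strictly smaller exponent. Thus cues of any size and frequency make forgetting slower by a power of $N$.

For $\theta=1$ the optimal exponent is about $2.72$. For a threshold of 99% confidence it is about $0.96$, so the influence of bias cannot even fall as fast as $1/N$.

***The remaining bias shows in the choice.*** Suppose that cues arrive at a finite rate, and that $\nu$ has a density that is nonincreasing in $|z|$. This includes Gaussian samples arriving at Poisson times, with or without continuous evidence. Then Eq. (4), and its strict improvement for $\nu\neq0$, also hold for $C_N$.

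Some condition on the cues is necessary. If $D=0$ and every cue exceeds $2\theta$ in size, then the first cue determines the choice. In that case $C_N=0$, and the bias survives only in the agent's confidence.

***Forgetting cannot be much faster than deciding.*** The following heuristic explains Eq. (4). Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of the process (2) on $\Omega$, defined by the min–max principle. The last decision occurs near time $(\ln N)/(\lambda_1+\kappa)$, and memory of the initial state decays at rate $\lambda_2-\lambda_1$. This suggests the exponent $(\lambda_2-\lambda_1)/(\lambda_1+\kappa)$. Evidence that mixes beliefs quickly also ends the race quickly, so what matters is a ratio of rates.

We show that for every symmetric Lévy process and every nonempty open $\Omega\subset\mathbb R^d$,

$$
\lambda_2+\dots+\lambda_{d+1}\le(d+4)\lambda_1,\qquad\text{and}\qquad \lambda_2\le4\lambda_1\ \text{ if }d=1. \tag{5}
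$$

For the Laplacian, the first inequality goes back to Payne, Pólya, and Weinberger [20] and Thompson [21]. Ashbaugh and Benguria found the sharp bound on $\lambda_2/\lambda_1$ for the Laplacian [3], and the constant $4$ for one-dimensional Schrödinger operators with nonnegative potentials [2]. Sharp inequalities involving sums for the Laplacian are treated in [15, 22].

For nonlocal operators, Harrell and Yıldırım Yolcu [12] proved $\lambda_2/\lambda_1\le(d+1)/(d-1)$ for $\sqrt{-\Delta+m^2}$ when $d\ge2$. For that operator and $d\ge3$, this is stronger than the ratio bound implied by Eq. (5). Chen and Song [10] compared the eigenvalues of subordinate Brownian motions with those of the Laplacian on sufficiently regular domains. Eq. (5) needs no isotropy, scaling, or jump density, and no regularity of the domain. We know of no earlier bound of this generality.

The heuristic leaves two gaps, which we close in the SM. The spectrum need not be discrete, and a slowly decaying mode might have no effect on the decision.

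***Extension to multiple alternatives.*** With $k\ge3$ alternatives, the belief is the vector of log posterior probabilities minus its mean. It lies in $\{x\in\mathbb R^k:\sum_ix_i=0\}$, which we identify with $\mathbb R^d$, $d=k-1$. If alternative 1 is true, then Eq. (1) holds with $v=e_1-k^{-1}(1,\dots,1)$, where $\mathbb P^0$ is now the normalized geometric mean of all $k$ laws.

We assume that the increments under $\mathbb P^0$ are invariant under permutations of the alternatives and under a change of sign. Sign symmetry is an additional restriction. It holds for Gaussian streams and Gaussian samples, but not for one Poisson counter per alternative. The region $\Omega$ may be any bounded open set that is invariant under permutations. On leaving it, the agent chooses the leading alternative, breaking ties uniformly.

Let $R$ be the radius of the largest ball in $\Omega$. Let $j$ and $j'$ be the first positive zeros of the Bessel functions $J_{d/2-1}$ and $J_{d/2}$. Then

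$$
B_N\ge c\,N^{-\alpha},\qquad \alpha=\frac{4}{k-1}\cdot\frac{j^2}{j^2+|v|^2R^2}<\frac4{k-1}. \tag{6}
$$

The same bound holds for $C_N$ if $\Omega$ is convex and the cues are graded, as defined in the SM. Drift-diffusion and Gaussian samples satisfy this condition. For drift-diffusion in a ball of radius $R$, both $B_N$ and $C_N$ are of exact order $N^{-\alpha_0}$, where

$$
\alpha_0=\frac{j'^2-j^2}{j^2+|v|^2R^2}. \tag{7}
$$

The ratio $\alpha_0/\alpha$ does not depend on $R$. It is at least $3/4$ and tends to $1$ as $k\to\infty$.

***Discussion.*** Within the class studied here, the conclusion of [16] about slow deciders cannot be strengthened beyond a power law. For binary decisions, the model of [16] is already the best case. With many alternatives, reducing the influence of bias to $\varepsilon$ requires at least a model-dependent constant times $\varepsilon^{-(k-1)/4}$ agents, however the symmetric bounded region is shaped.

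We have not determined the optimal exponent for fixed $k\ge3$. It lies between the values in Eqs. (7) and (6). Our results also do not cover asymmetric evidence, samples arriving at deterministic times, unbounded regions, or interacting agents.

---

# Supplemental Material

## S1. Mathematical preliminaries

We treat all $k\ge2$ together, under the assumptions of the main text.

- For $k=2$, let $\Gamma=\{\pm1\}$, $n=1$, and $c_d=3$. Here $d=1$, $R=\theta$, $j=\pi/2$, and $j'=\pi$.
- For $k\ge3$, let $\Gamma$ be the permutation group, $n=(e_2-e_3)/\sqrt2$, and $c_d=4/d$.

In both cases $\Gamma$ acts irreducibly on $\mathbb R^d$, so every invariant quadratic form is a multiple of $|x|^2$. Let $\sigma\in\Gamma$ be the reflection in $n^\perp$. The words *even* and *odd* refer to $\sigma$, and we put $\mathbb H=\{x:n\cdot x>0\}$. The exponents in Eqs. (4) and (6) are both given by

$$
\alpha=\frac{c_d\,j^2}{j^2+|v|^2R^2}.
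$$

We call the cues **graded** if $\nu$ is finite and has a density that is nonincreasing in $|n\cdot z|$ along each line parallel to $n$. If $k\ge3$ and $D=0$, we require the decrease to be strict. The case $\nu=0$ is graded.

Norms and inner products are those of $L^2(dx)$, and $\hat u$ is the unitary Fourier transform. Positive constants $c,K$ may change from line to line and do not depend on $N$.

A symmetric Lévy process killed on leaving an open set $\Omega$ has a self-adjoint semigroup $e^{-tL}$ on $L^2(\Omega)$. The quadratic form of $L$ is the closure from $C_c^\infty(\Omega)$ of $\mathcal E(u)=\int\psi|\hat u|^2$ [11, Example 1.4.1 and Section 4.4]. Write $\Delta_zu=u(\cdot+z)-u$. Plancherel's theorem and monotone convergence give, for every $u\in L^2(\mathbb R^d)$,

$$
\mathcal E(u)=\lim_{t\downarrow0}\frac1{2t}\,\mathbb E^0\big\|\Delta_{X(t)-X(0)}u\big\|^2. \tag{S1}
$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the min–max values of $L$. In our model $L$ commutes with $\Gamma$. Let $\lambda_{\rm odd}$ be the bottom of its spectrum on odd functions, and put $\Lambda=\lambda_1+\kappa$.

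For some $t$, the increment $X(t)-X(0)$ exceeds the diameter of $\Omega$ with positive probability. Hence $\tau<\infty$ almost surely under both laws. Also, $e^{-tL}$ is a strict contraction on $L^\infty$, and therefore on $L^2$ by symmetry and interpolation. Thus $\lambda_1>0$.

For Borel functions $\varphi$ and $b$ on $\mathbb R^d$, define on $\Omega$

$$
U_\varphi(x)=e^{v\cdot x}\,\mathbb E_x\varphi(X(\tau)),\qquad W_b(x)=\mathbb E^0_x\big[e^{-\kappa\tau}b(X(\tau))\big].
$$

By Eq. (1), $U_\varphi=W_b$ when $b(y)=e^{v\cdot y}\varphi(y)$. For bounded $\varphi$, the Markov property gives

$$
\mathbb E_x[\varphi(X(\tau));\tau>t]=e^{-v\cdot x}\,e^{-t(L+\kappa)}U_\varphi(x). \tag{S2}
$$

If $\rho$ is the density of biases, the survival probability of a random agent is therefore

$$
S(t)=\big\langle\rho e^{-v\cdot x},e^{-t(L+\kappa)}U_1\big\rangle\le Ke^{-\Lambda t}. \tag{S3}
$$

This function is continuous, so ties between decision times have probability zero.

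Fix one agent, and let $M$ be the largest decision time of the other $N-1$. Then $Q_{N,x}$ is the law of $X(\tau)$ under $\mathbb P_x$ given $\tau>M$. This event has positive probability, because a symmetric Lévy process can remain in any ball around its starting point for any finite time. Averaging Eq. (S2) over $M$ gives, for almost every $x$,

$$
Q_{N,x}(\varphi)=\frac{G(L)U_\varphi(x)}{G(L)U_1(x)},\qquad G(\lambda):=\mathbb E\,e^{-(\lambda+\kappa)M}. \tag{S4}
$$

For $\beta>0$, let $\Pi$ be the spectral projection of $L$ onto $[\lambda_1,\lambda_1+\beta\Lambda]$. Let $\Pi_+$ and $\Pi_-$ be its products with the projections onto even and odd functions.

The first proposition converts spectral information into a bound valid for every $N$. The other two show that slow modes affect the decision. All three are proved in Section S5.

**Proposition 1.** *Let $0\le\varphi\le1$, and suppose that $\Pi(U_\varphi-pU_1)\ne0$ for all $p\in[0,1]$. Then*

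$$
\sup_{x,y\in\Omega}|Q_{N,x}(\varphi)-Q_{N,y}(\varphi)|\ge cN^{-\beta}\quad\text{for all }N\ge2.
$$

**Proposition 2.** *If $P\ne0$ is an orthogonal projection commuting with $L$, then $PW_b\ne0$ for some bounded, compactly supported $b$.*

Let $O\subset\mathbb H$ be the open cone on which alternative 2 is the strict leader. For $k=2$, let $O=(0,\infty)$.

**Proposition 3.** *Suppose that $\Omega$ is convex, the cues are graded, and $\Pi_-\neq0$. Let $b$ be odd, nonnegative on $\mathbb H$, and positive on $O$, with $|b(y)|\le e^{v\cdot y}+e^{v\cdot\sigma y}$. Then $\Pi W_b\ne0$.*

## S2. Some eigenvalue inequalities

The next proposition constructs trial functions whose increments are controlled for every shift at once. The same functions therefore serve for every symmetric Lévy process.

**Proposition 4.** *Let $f\in L^2(\mathbb R^d)$ satisfy $f\ge0$ and $\|f\|=1$.*

*(a) There is a bounded map $T:\mathbb R^d\to\mathbb R^d$ such that $f$ and the functions $g_i=\sqrt{d+4}\,T_if$, $1\le i\le d$, are orthonormal, and*

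$$
\sum_{i=1}^d\|\Delta_zg_i\|^2\le(d+4)\|\Delta_zf\|^2\quad\text{for all }z\in\mathbb R^d.
$$

*Almost everywhere on $\{f>0\}$, the map $T$ commutes with each orthogonal map that preserves $f$.*

*(b) If $d=1$, there is an orthonormal sequence $h_1=f,h_2,h_3,\dots$, each a bounded function times $f$, such that*

$$
\|\Delta_zh_\ell\|\le\ell\,\|\Delta_zf\|\quad\text{for all }z\in\mathbb R,\ \ell\ge1.
$$

*If $f$ is even, then $h_2$ is odd.*

This gives Eq. (5), together with the version for odd functions that we need.

**Theorem 5.** *For every symmetric Lévy process and every nonempty open set $\Omega\subset\mathbb R^d$,*

$$
\lambda_2+\dots+\lambda_{d+1}\le(d+4)\lambda_1.
$$

*If $d=1$, then for every $\ell\ge1$,*

$$
\lambda_1+\dots+\lambda_\ell\le(1^2+\dots+\ell^2)\lambda_1.
$$

*If the process and $\Omega$ are invariant under $\Gamma$, then $\lambda_{\rm odd}\le(1+c_d)\lambda_1$.*

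Brownian motion on an interval gives equality in the second inequality for every $\ell$.

## S3. Proof of Eqs. (4) and (6) in main text

We now combine these results to obtain the following theorem.

**Theorem 6.** *Under the assumptions of the main text, $B_N\ge cN^{-\alpha}$ for all $N\ge2$. If $\nu\ne0$, then $B_N\ge cN^{-\beta}$ for some $\beta<\alpha$. If $\Omega$ is convex and the cues are graded, both statements also hold for $C_N$.*

***A slow odd mode exists.*** Under $\mathbb P^0$, the increment $X(1)-X(0)$ has exponential moments in the directions $\pm\gamma v$, $\gamma\in\Gamma$, which span $\mathbb R^d$. Its covariance is therefore finite, and equals $s^2I$ by invariance. Eq. (2) gives $\psi(\xi)\le s^2|\xi|^2/2$. Comparison with the Laplacian on a ball of radius $R$ inside $\Omega$ yields

$$
\lambda_1\le\frac{s^2j^2}{2R^2}.
$$

On the other hand,

$$
\kappa=D|v|^2+\int(\cosh v\cdot z-1)\,\nu(dz)\ge\frac{s^2|v|^2}{2}.
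$$

This inequality is strict if $\nu\ne0$, because a nonzero invariant Lévy measure cannot be supported on $v^\perp$. By Theorem 5,

$$
\beta_*:=\frac{\lambda_{\rm odd}-\lambda_1}{\Lambda}\le\frac{c_d}{1+\kappa/\lambda_1}\le\alpha,
$$

and $\beta_*<\alpha$ if $\nu\neq0$.

If $\nu\ne0$, choose any $\beta\in(\beta_*,\alpha)$. If $\nu=0$, choose $\beta=\alpha$; in this case $L$ has compact resolvent, so $\lambda_{\rm odd}$ is an eigenvalue. Either way, $\Pi_-\ne0$. The next two steps use only that $\beta>0$ and $\Pi_-\ne0$.

***The mode affects the final belief.*** The proof of Theorem 5 produces $\Gamma$-invariant functions with Rayleigh quotient arbitrarily close to $\lambda_1$. Thus $\Pi_+\ne0$.

Apply Proposition 2 to $\Pi_+$ and $\Pi_-$, and take the even and odd parts, respectively, of the resulting functions. This gives bounded, compactly supported $b_+$ and $b_-$ such that $\Pi W_{b_+}$ is even, $\Pi W_{b_-}$ is odd, and neither vanishes. These two vectors are linearly independent. At least one of them, say $\Pi W_b$, is therefore not a multiple of $\Pi U_1$.

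For small $\varepsilon>0$, the function $\varphi(y)=\frac12+\varepsilon e^{-v\cdot y}b(y)$ takes values in $[0,1]$. For every $p$,

$$
\Pi(U_\varphi-pU_1)=(\tfrac12-p)\Pi U_1+\varepsilon\Pi W_b\ne0.
$$

Proposition 1 gives $B_N\ge cN^{-\beta}$.

***The mode affects the choice.*** Suppose that $\Omega$ is convex and the cues are graded. Let $\varphi(y)$ be the probability that final belief $y$ leads to choice $H^+$ if $k=2$, or to choice 2 if $k\ge3$. Fix $p\in[0,1]$. The odd part of $U_\varphi-pU_1$ is $W_b$, where $b$ is the odd part of $e^{v\cdot y}(\varphi(y)-p)$. For $y\in\mathbb H$,

$$
b(y)=\begin{cases}\frac12\big[(1-p)e^{y/2}+pe^{-y/2}\big],&k=2,\\[2pt] \frac12e^{v\cdot y}\varphi(y),&k\ge3.\end{cases}
$$

For $k\ge3$ we used that $\sigma v=v$ and that alternative 3 is never chosen on $\mathbb H$. Proposition 3 gives $\Pi W_b\ne0$. Since $\Pi$ preserves parity, $\Pi(U_\varphi-pU_1)\ne0$. Proposition 1 gives $C_N\ge cN^{-\beta}$, which completes the proof of Theorem 6. $\square$

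## S4. Drift-diffusion in a ball

We prove Eq. (7), which for $k=2$ shows that Eq. (4) is sharp. Let $\nu=0$, and let $\Omega$ be the centered ball of radius $R$. Then

$$
\lambda_1=Dj^2/R^2,\qquad\lambda_2=\lambda_{\rm odd}=Dj'^2/R^2,\qquad\kappa=D|v|^2,
$$

so $\alpha_0=(\lambda_2-\lambda_1)/\Lambda$. The last step of Section S3, with $\beta=\alpha_0$, gives $C_N\ge cN^{-\alpha_0}$.

For the upper bound, let $f_1>0$ be the normalized first eigenfunction. It is comparable to the distance to $\partial\Omega$. Comparison with a tangent half-space therefore gives $|e^{-tL}u|\le Kt^{-1/2}\|u\|_\infty f_1$. It follows that, pointwise and for all $t>0$,

$$
\big|e^{-tL}u-e^{-\lambda_1t}\langle u,f_1\rangle f_1\big|\le K(1+t^{-1/2})e^{-\lambda_2t}\|u\|_\infty f_1. \tag{S5}
$$

For $t\le2$ this is immediate. For $t>2$, apply to $u-\langle u,f_1\rangle f_1$ the $L^2$ decay over time $t-2$, then the bounded map $e^{-L}:L^2\to L^\infty$, and then the half-space estimate over time $1$.

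Averaging Eq. (S5) over $M$ gives, uniformly in $x\in\Omega$ and $0\le\varphi\le1$,

$$
G(L)U_\varphi(x)=f_1(x)\big[\langle U_\varphi,f_1\rangle G(\lambda_1)+O(\varepsilon_N)\big],\qquad
\varepsilon_N=\mathbb E\big[(1+M^{-1/2})e^{-(\lambda_2+\kappa)M}\big].
$$

Since $U_1\ge cf_1$, we have $S(t)\ge ce^{-\Lambda t}$. Hence

$$
\mathbb P(M\le t)=(1-S(t))^{N-1}\le\exp\big(-c(N-1)e^{-\Lambda t}\big).
$$

The variables $(N-1)e^{-\Lambda M}$ thus have uniformly exponential tails. The event $M\ge1$ consequently contributes $O(N^{-1-\alpha_0})$ to $\varepsilon_N$.

For $t\le1$, boundedness of $\rho$ gives $1-S(t)\le K\sqrt t$. So $\mathbb P(M\le t)\le Kt\,(1-S(1))^{N-3}$ for $N\geq3$, and the contribution of $M<1$ is exponentially small in $N$.

By Eq. (S6) below, $G(\lambda_1)\ge c/N$. Eq. (S4), which here holds for every $x$, now gives

$$
Q_{N,x}(\varphi)=\frac{\langle U_\varphi,f_1\rangle}{\langle U_1,f_1\rangle}+O(N^{-\alpha_0}).
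$$

Therefore $cN^{-\alpha_0}\le C_N\le B_N\le KN^{-\alpha_0}$.

For $k=2$ we have $\alpha_0=\alpha$. For $k\ge3$,

$$
\frac{\alpha_0}{\alpha}=\frac d4\Big(\frac{j'^2}{j^2}-1\Big)\le1.
$$

The ball maximizes $\lambda_2/\lambda_1$ for the Dirichlet Laplacian among bounded domains [3], and a cube has ratio $1+3/d$. Hence $\alpha_0/\alpha\ge3/4$. Finally, the angular term $(d-1)/r^2$ in the Rayleigh quotient on the unit ball gives $j'^2\ge j^2+d-1$. Since $j\sim d/2$, we obtain $\alpha_0/\alpha\to1$. In particular, $\alpha_0\sim4/(k-1)$ for fixed $R$.

## S5. Proofs

***Proof of Proposition 1.*** By continuity, $\gamma:=\min_{p\in[0,1]}\|\Pi(U_\varphi-pU_1)\|$ is positive. Let $\omega$ be the supremum to be bounded, and let $p=Q_{N,x_0}(\varphi)$ for some $x_0\in\Omega$. By Eq. (S4),

$$
|G(L)(U_\varphi-pU_1)|\le\omega\,G(L)U_1\quad\text{almost everywhere}.
$$

The function $G$ is positive and decreasing. Taking $L^2$ norms and using the spectral theorem gives

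$$
\gamma\,G(\lambda_1+\beta\Lambda)\le\omega\,G(\lambda_1)\|U_1\|.
$$

By Jensen's inequality,

$$
G(\lambda_1+\beta\Lambda)=\mathbb E\big[(e^{-\Lambda M})^{1+\beta}\big]\ge G(\lambda_1)^{1+\beta}.
$$

Thus $\omega\ge\gamma\,G(\lambda_1)^\beta/\|U_1\|$.

Take $K\ge1$ as in Eq. (S3), and choose $t$ with $Ke^{-\Lambda t}=1/(2N)$. A union bound gives $\mathbb P(M\le t)\ge1/2$, so

$$
G(\lambda_1)\ge\tfrac12e^{-\Lambda t}=\frac1{4KN}. \tag{S6}
$$

The claim follows. $\square$

***Proof of Proposition 2.*** Suppose that $PW_b=0$ for all bounded, compactly supported $b$. By dominated convergence this extends to all bounded $b$, and in particular to $e_\xi(y)=e^{-i\xi\cdot y}$. Put $V=(L+\kappa)^{-1}$. Optional stopping of the bounded $\mathbb P^0$-martingale

$$
e^{-\kappa t}e_\xi(X(t))+(\kappa+\psi(\xi))\int_0^te^{-\kappa r}e_\xi(X(r))\,dr
$$

gives $W_{e_\xi}=e_\xi-(\kappa+\psi(\xi))Ve_\xi$ on $\Omega$.

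Let $g$ lie in the range of $P$, extended by zero outside $\Omega$. Pairing the last identity with $g$ gives $\hat g=(\kappa+\psi)\widehat{Vg}$ at every $\xi$. The range of $P$ is invariant under $V$, so we may iterate:

$$
|\hat g(\xi)|=(\kappa+\psi(\xi))^\ell\,\big|\widehat{V^\ell g}(\xi)\big|\le|\Omega|^{1/2}\Big(\frac{\kappa+\psi(\xi)}{\kappa+\lambda_1}\Big)^{\ell}\|g\|.
$$

Letting $\ell\to\infty$ shows that $\hat g$ vanishes on $\{\psi<\lambda_1\}$, which is a neighborhood of the origin. Since $\Omega$ is bounded, $\hat g$ is entire, and so $g=0$. This contradicts $P\ne0$. $\square$

***Proof of Proposition 3.*** We write $\nu(z)$ for the density of $\nu$. For odd $u$ and $x\in\mathbb H$,

$$
\int\nu(y-x)u(y)\,dy=\int_{\mathbb H}q(x,y)u(y)\,dy,\qquad q(x,y)=\nu(y-x)-\nu(\sigma y-x).
$$

For $x,y\in\mathbb H$, the vectors $y-x$ and $\sigma y-x$ lie on one line parallel to $n$, and the first is strictly closer to $n^\perp$. Hence $q\ge0$. Between jumps, Brownian paths that touch $n^\perp$ contribute zero to the expectation of an odd function, by reflection.

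Define a process $Y$ in $\mathbb H$ as follows. Between jumps it follows the Brownian part of $X$, and is killed if it touches $n^\perp$. At the total rate $\nu(\mathbb R^d)$, it jumps according to the sub-probability density $q(x,\cdot)/\nu(\mathbb R^d)$, and is killed with the remaining probability. If $\nu=0$, there are no jumps.

Decompose according to the number of jumps, and apply the two observations above at each stage. Since $\Omega$ is invariant under $\sigma$, the functions at every stage are odd. We find that $X$ can be replaced by $Y$ when computing $W_b$, or $e^{-tL}u$ for odd $u$, on $\Omega\cap\mathbb H$. The series for $W_b$ converges absolutely because $W_{|b|}(x)\le e^{v\cdot x}+e^{v\cdot\sigma x}$. In particular, $e^{-tL}$ preserves the cone of odd functions that are nonnegative on $\mathbb H$.

We next show that $W_b>0$ on $\Omega\cap\mathbb H$. It suffices that $Y$ exits $\Omega$ into $O$ with positive probability from every starting point. There are three cases.

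- If $D>0$, it can do so before its first jump. Indeed, $\partial\Omega\cap O$ is a nonempty, relatively open part of the boundary of the convex domain $\Omega\cap\mathbb H$, so it has positive harmonic measure.
- If $D=0$ and $k\ge3$, then $q>0$, and one jump suffices.
- If $D=0$ and $k=2$, then $\nu>0$ on some interval $(0,2r)$. For each $x>0$ we have $\int_{x+r}^\infty q(x,y)\,dy=\int_r^{r+2x}\nu>0$. Finitely many such jumps reach $[\theta,\infty)$.

Now put $\lambda_*=\lambda_1+\beta\Lambda$, and suppose that $\Pi W_b=0$. By the spectral theorem, $e^{\lambda_*t}\|e^{-tL}W_b\|\to0$ as $t\to\infty$. If $u$ is odd and $|u|\le K|W_b|$, then $KW_b\pm u$ lie in the cone. Therefore

$$
\|\Pi u\|\le e^{\lambda_*t}\|e^{-tL}u\|\le Ke^{\lambda_*t}\|e^{-tL}W_b\|\to0.
$$

Such functions $u$ are dense in the odd subspace, because $W_b>0$ on $\Omega\cap\mathbb H$. Hence $\Pi_-=0$, a contradiction. $\square$

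The next proof adapts the midpoint argument from the transport proofs of the Prékopa–Leindler inequality and its relatives [5, 19]. Transport maps are also used to move trial functions between domains in [17], for local operators.

***Proof of Proposition 4.*** Let $Z\subset\mathbb R^d$ be compact and convex, and let $\eta^2$ be a probability density on $Z$, with $\eta\ge0$. We use three standard facts, in which $\nabla^2$ denotes the Alexandrov Hessian.

1. There is a convex $u:\mathbb R^d\to\mathbb R$ such that $T=\nabla u$ takes values in $Z$ and carries $f^2dx$ to $\eta^2dy$. The map $T$ is unique almost everywhere on $\{f>0\}$ [7, 18].
2. Almost everywhere on $\{f>0\}$, we have $f^2=\eta(T)^2\det\nabla^2u$ [19, Theorem 4.4].
3. For convex $w:\mathbb R^d\to\mathbb R$ and Borel $F\ge0$, we have $\int F(\nabla w)\det\nabla^2w\,dx\le\int F\,dy$. This is the area formula [1, Section 5.5] on the set where $\nabla^2w$ exists and is invertible, on which $\nabla w$ is injective.

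Suppose that a bounded Borel function $\Phi$ and a Borel function $F\ge0$ satisfy

$$
\eta(y)\eta(y')\Phi(y,y')\le F\Big(\frac{y+y'}2\Big)\quad\text{for all }y,y'\in Z. \tag{S7}
$$

Fix $z$, write $f_z=f(\cdot+z)$ and likewise for other functions, and put $w=(u+u_z)/2$. Concavity of $\log\det$ [4] gives

$$
\sqrt{\det\nabla^2u\,\det\nabla^2u_z}\le\det\nabla^2w.
$$

Using Fact 2 at $x$ and $x+z$, then Eq. (S7), and then Fact 3, we obtain

$$
\int ff_z\,\Phi(T,T_z)\,dx\le\int F(\nabla w)\det\nabla^2w\,dx\le\int_ZF\,dy. \tag{S8}
$$

We apply this twice. In both cases, let $m=(y+y')/2$ and $\delta=(y'-y)/2$.

*(a)* Let $Z$ be the closed unit ball and $\eta(y)^2=A(1-|y|^2)$, where $A$ normalizes the density. This density has mean zero and covariance $I/(d+4)$, which gives the stated orthonormality.

Take $\Phi(y,y')=1-y\cdot y'\ge0$. We have

$$
\sqrt{(1-|y|^2)(1-|y'|^2)}\le1-|m|^2-|\delta|^2,\qquad 1-y\cdot y'=1-|m|^2+|\delta|^2.
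$$

The product of the right-hand sides is $(1-|m|^2)^2-|\delta|^4$. So Eq. (S7) holds with $F(m)=A(1-|m|^2)^2$. Since $\int_ZF=1-\|Tf\|^2$, Eq. (S8) reads

$$
\langle f,f_z\rangle-\langle Tf,(Tf)_z\rangle\le1-\|Tf\|^2.
$$

This is equivalent to $\|\Delta_z(Tf)\|^2\le\|\Delta_zf\|^2$, which is the required inequality.

If an orthogonal map $\gamma$ preserves $f$, then $\nabla(u\circ\gamma)=\gamma^{-1}T\circ\gamma$ also carries $f^2dx$ to $\eta^2dy$. By uniqueness it equals $T$ almost everywhere on $\{f>0\}$.

*(b)* Let $Z=[0,\pi]$ and $\eta(y)^2=\frac2\pi\sin^2y$. Define

$$
h_\ell=\frac{\sin\ell T}{\sin T}\,f,
$$

with the quotient extended continuously to the endpoints. These functions are orthonormal because the functions $\sqrt{2/\pi}\sin\ell y$ are orthonormal on $Z$. Take

$$
\Phi(y,y')=\ell^2-\frac{\sin\ell y\,\sin\ell y'}{\sin y\,\sin y'},\qquad F(y)=\frac2\pi\big(\ell^2\sin^2y-\sin^2\ell y\big).
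$$

Since $|\sin\ell y|\le\ell|\sin y|$, the function $F$ is nonnegative on $\mathbb R$. The identity $\sin y\sin y'=\sin^2m-\sin^2\delta$, applied also to $\ell y$ and $\ell y'$, gives

$$
\eta(y)\eta(y')\Phi(y,y')=F(m)-F(\delta)\le F(m).
$$

As $\int_ZF=\ell^2-1$, Eq. (S8) yields

$$
\ell^2\langle f,f_z\rangle-\langle h_\ell,(h_\ell)_z\rangle\le\ell^2-1.
$$

This is equivalent to $\|\Delta_zh_\ell\|^2\le\ell^2\|\Delta_zf\|^2$.

If $f$ is even, uniqueness gives $T(-x)=\pi-T(x)$ almost everywhere on $\{f>0\}$. Hence $h_2=2f\cos T$ is odd. $\square$

***Proof of Theorem 5.*** Fix $\varepsilon>0$, and choose $u\in C_c^\infty(\Omega)$ with $\|u\|=1$ and $\mathcal E(u)\le\lambda_1+\varepsilon$. Put $f=|u|$. By Eq. (S1), $\mathcal E(f)\le\mathcal E(u)$. Proposition 4 and Eq. (S1) give

$$
\sum_{i=1}^d\mathcal E(g_i)\le(d+4)\mathcal E(f),\qquad\text{and}\qquad\mathcal E(h_\ell)\le\ell^2\mathcal E(f)\ \text{ if }d=1.
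$$

All these functions have finite energy and compact support in $\Omega$. Their mollifications converge in the form norm, so they belong to the form domain of $L$.

The sum of the first $r$ min–max values is at most the total energy of any $r$ orthonormal functions in the form domain. Apply this to $f,g_1,\dots,g_d$, and to $h_1,\dots,h_\ell$, and let $\varepsilon\to0$. This proves the first two claims.

In the invariant case, take instead

$$
f=\Big(\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}|u\circ\gamma|^2\Big)^{1/2}.
$$

This function is invariant, has norm one, and has compact support in $\Omega$. The reverse triangle inequality gives $|\Delta_zf|^2\le|\Gamma|^{-1}\sum_\gamma|\Delta_z(u\circ\gamma)|^2$. Hence $\mathcal E(f)\le\lambda_1+\varepsilon$.

If $d=1$, then $h_2$ is odd, and so $\lambda_{\rm odd}\le4(\lambda_1+\varepsilon)$.

If $d\ge2$, then $T$ commutes with $\Gamma$. The quadratic form $e\mapsto\mathcal E\big(\sqrt{d+4}\,(e\cdot T)f\big)$ is therefore invariant, and so is a multiple of $|e|^2$. Its trace is at most $(d+4)\mathcal E(f)$. The function $\sqrt{d+4}\,(n\cdot T)f$ is odd and has norm one, whence

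$$
\lambda_{\rm odd}\le\frac{d+4}{d}(\lambda_1+\varepsilon).
$$

Letting $\varepsilon\to0$ completes the proof. $\square$

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] M. S. Ashbaugh and R. D. Benguria. Best constant for the ratio of the first two eigenvalues of one-dimensional Schrödinger operators with positive potentials. *Proc. Amer. Math. Soc.* 99, 1987.

[3] M. S. Ashbaugh and R. D. Benguria. A sharp bound for the ratio of the first two eigenvalues of Dirichlet Laplacians and extensions. *Ann. of Math.* 135, 1992.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[6] R. Bogacz, E. Brown, J. Moehlis, P. Holmes, and J. D. Cohen. The physics of optimal decision making. *Psychol. Rev.* 113, 2006.

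[7] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

[8] B. W. Brunton, M. M. Botvinick, and C. D. Brody. Rats and humans can optimally accumulate evidence for decision-making. *Science* 340, 2013.

[9] N. Champagnat and D. Villemonais. Exponential convergence to quasi-stationary distribution and $Q$-process. *Probab. Theory Related Fields* 164, 2016.

[10] Z.-Q. Chen and R. Song. Two-sided eigenvalue estimates for subordinate processes in domains. *J. Funct. Anal.* 226, 2005.

[11] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.

[12] E. M. Harrell II and S. Yıldırım Yolcu. Eigenvalue inequalities for Klein–Gordon operators. *J. Funct. Anal.* 256, 2009.

[13] M. Kolb and M. Savov. Exponential ergodicity of killed Lévy processes in a finite interval. *Electron. Commun. Probab.* 19, 2014.

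[14] S. D. Lawley and J. Johnson. Slowest first passage times, redundancy, and menopause timing. *J. Math. Biol.* 86, 2023.

[15] Y. Li, Q. Tang, and H. Zhang. The Ashbaugh–Benguria reciprocal-gap conjecture for Dirichlet eigenvalues. arXiv:2607.01135, 2026.

[16] S. Linn, S. D. Lawley, B. R. Karamched, Z. P. Kilpatrick, and K. Josić. Fast decisions reflect biases, slow decisions do not. arXiv:2401.00306, 2024.

[17] J. Mao, H.-J. Sun, and L. Zeng. Estimates for ratios of low-order eigenvalues of the Laplacian with Muckenhoupt weights on Euclidean domains. arXiv:2611.02701, 2026.

[18] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 1995.

[19] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[20] L. E. Payne, G. Pólya, and H. F. Weinberger. On the ratio of consecutive eigenvalues. *J. Math. and Phys.* 35, 1956.

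[21] C. J. Thompson. On the ratio of consecutive eigenvalues in $N$-dimensions. *Stud. Appl. Math.* 48, 1969.

[22] On the Payne–Pólya–Weinberger conjecture for the sum of Dirichlet eigenvalue ratios. arXiv:2612.39193, 2026.
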